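\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\pG}{\mathbf G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\px}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\hat G_n}
\newcommand{\td}{\tilde\delta_n}

\title{Least Squares for Operators without Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main statistical theorem of Reinhardt, Wang and
Zech, a concentration inequality for least-squares estimators of maps between
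Hilbert spaces under white or sub-Gaussian noise. The hypotheses and the
conclusion are unchanged. The proof builds nets greedily, in order of
increasing distance from a reference operator. One such net is efficient on
all balls around that operator at once, so the regression class never has to
be cut into shells. Two union bounds then replace the generic chaining theorem,
Bernstein's inequality and both peeling arguments of the original proof. We
also recover the introductory theorem of the same paper, on Darcy flow, without
holomorphy or polynomial chaos expansions.
\end{abstract}

\section{Introduction}

In supervised operator learning one estimates a map $G_0:\X\to\Y$ between
Hilbert spaces from noisy values at $n$ random inputs. A natural estimator is
the least-squares fit $\hG$ over a class $\pG$ of neural operators. Such
classes are not convex, and white noise does not take values in $\Y$.
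Reinhardt, Wang and Zech \cite{RWZ} developed a theory that allows for both
features. Their main statistical result, \cite[Theorem 2.6]{RWZ}, gives a
Gaussian tail for the $L^2$-error of $\hG$ beyond a radius determined by the
approximation error and the metric entropy of $\pG$.

The proof in \cite{RWZ} has two parts. For the noise, the class is cut into
shells in the empirical norm (``peeling'' or ``slicing''), and Dirksen's
generic chaining theorem \cite{Dirksen} is applied on each shell. For the
design, the class is cut into shells again, now in the population norm, and
Bernstein's inequality is applied on a net of each shell. We show that neither
decomposition is needed.

\subsection{Outline and Contributions}

Section \ref{sec:reg} states the theorem with an explicit constant, together
with its consequence for the mean squared error. The proofs, in Appendices
\ref{app:aux} and \ref{app:main}, rest on two observations.

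The first concerns the noise. Peeling is used because the entropy assumption
refers to balls around a fixed $G^*\in\pG$, while the distance from $\hG$ to
$G^*$ is random. Suppose that we build a net of the whole class by always
adding \emph{the uncovered point closest to $G^*$}. The position $i$ of a net
point in this list is then at most a covering number of the smallest ball
around $G^*$ that contains it. A union bound with weights $i^{-4}$ therefore
charges each point the entropy at its own radius. One telescoping sum over
the resolutions bounds the noise on the whole class.

The second observation is a familiar one. The empirical norm needs only a
lower bound, and it is an average of non-negative terms. The inequality
$e^{-u}\le1-u/2$ on $[0,1]$ gives such a bound with a failure probability that
does not depend on the size of the function. A single net is thus enough.

No maximal inequality or concentration theorem is quoted in these proofs: all
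tail estimates are derived from Markov's inequality.

Section \ref{sec:darcy} treats the Darcy problem. We obtain
\cite[Theorem 1.1]{RWZ} by letting the network run a Richardson iteration for
a Fourier--Galerkin system. The approximation theory for general holomorphic
operators in \cite[Section 3]{RWZ} is a separate matter and is not revisited.

\subsection{Existing Results}

\paragraph*{Least Squares and Localization}
The combination of entropy integrals and peeling is classical, see van de Geer
\cite{vdG}. For star-shaped classes, rescaling can replace peeling
\cite[Chapter 13]{Wainwright}. This does not give the present theorem, because
passing to the star hull moves distant points into small balls, whose entropy
is then no longer controlled by the hypothesis. Our noise bound has the form of
the offset inequalities of Liang, Rakhlin and Sridharan \cite{LRS}. Bounds with
an index-dependent complexity are also known in the theory of majorizing
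measures, see \cite{Talagrand,Xu}.

Several ingredients below are borrowed. Telescoping along nets is the chaining
of Kolmogorov and Dudley \cite{Dudley}. Weighted union bounds are standard in
model selection \cite{BBM}. Greedy selection by priority appears in Vitali's
covering lemma and in Talagrand's partitioning schemes \cite{Talagrand}. The
advantage of a one-sided treatment of the quadratic term was stressed by
Mendelson \cite{Mendelson}, and Lemma \ref{lem:design} is Chernoff's
lower-tail argument on a net. What we have not seen elsewhere is the use of the
position in a distance-ordered net as a substitute for peeling.

\paragraph*{Operator Learning}
The FrameNet architecture comes from \cite{HSZ}. The results of \cite{RWZ} are
surveyed in \cite{BFN}, and minimax lower bounds for holomorphic classes are
proved in \cite{HWZ}. Emulating an iterative Galerkin solver by a network is an
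established technique \cite{KPRS,KLM,MS}, and we claim no novelty for it. For
evolution equations, emulation of spectral schemes is combined with entropy
bounds in \cite{CSW}.

\subsection{Notation}

Given a probability measure $\gamma$ on $\X$ and $\px=(x_1,\dots,x_n)$, put
\[
 \|G\|^2=\int\|G(x)\|_\Y^2\,d\gamma(x),\qquad
 \|G\|_n^2=\frac1n\sum_{i=1}^n\|G(x_i)\|_\Y^2,\qquad
 \|G\|_\infty=\sup_{x\in\operatorname{supp}\gamma}\|G(x)\|_\Y .
\]
The entropy $H(T,\|\cdot\|,\rho)$ is the logarithm of the least number of open
$\rho$-balls with centers in $T$ that cover $T$. The Euclidean norm is
$|\cdot|$, and $\PP^\px$ denotes probability conditional on the design $\px$.

\section{Regression in Hilbert Spaces}\label{sec:reg}

\subsection{Problem Formulation}

Let $\X,\Y$ be separable real Hilbert spaces, let $G_0:\X\to\Y$ be measurable,
and let $\sigma>0$. The data are
\begin{equation}\label{eq:model}
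 x_i\overset{\rm iid}{\sim}\gamma,\qquad y_i=G_0(x_i)+\sigma\eps_i,
 \qquad i=1,\dots,n,
\end{equation}
where the $\eps_i$ are independent of each other and of the design. In the
\emph{white noise model}, $v\mapsto\langle\eps_i,v\rangle$ is the isonormal
Gaussian process on $\Y$. In the \emph{sub-Gaussian noise model}, $\eps_i$ is a
centered $\Y$-valued random variable with
$\PP(\|\eps_i\|_\Y\ge t)\le2e^{-t^2/2}$ for all $t\ge0$.

Let $\pG$ be a class of measurable maps $\X\to\Y$. An empirical risk minimizer
(ERM) $\hG$ minimizes
\[
 I_n(G)=\frac1n\sum_{i=1}^n\Big(\|G(x_i)\|_\Y^2-2\langle y_i,G(x_i)\rangle\Big)
\]
over $\pG$. Fix $G^*\in\pG$. Expanding the squares gives
\begin{equation}\label{eq:basic}
 I_n(G)-I_n(G^*)=\|G-G_0\|_n^2-\|G^*-G_0\|_n^2-\frac{2\sigma}{\sqrt n}Z(G),
\end{equation}
where
\[
 Z(G)=\frac1{\sqrt n}\sum_{i=1}^n\langle\eps_i,G(x_i)-G^*(x_i)\rangle .
\]
With white noise, minimizing $I_n$ presupposes a choice of version of $Z$. The
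version used in \cite{RWZ} has continuous paths. We allow any \emph{separable}
version: given $\px$, there is a countable $\pG_\circ\subseteq\pG$ such that,
almost surely, every $G\in\pG$ is the $\|\cdot\|_n$-limit of some
$G_l\in\pG_\circ$ with $Z(G_l)\to Z(G)$. On the compact classes below this
includes continuous versions, and it is automatic for sub-Gaussian noise.

\subsection{Main Results}

Define the balls around $G^*$ and their entropy integrals by
\[
 \pG_n^*(r)=\{G\in\pG:\|G-G^*\|_n\le r\},\qquad
 J(r)=\int_0^r\sqrt{H(\pG_n^*(r),\|\cdot\|_n,\rho)}\,d\rho .
\]

\begin{assumption}\label{ass}
The class $\pG$ is compact for $\|\cdot\|_\infty$, and $\|G_0\|_\infty<\infty$.
There is a deterministic $\Psi_n:(0,\infty)\to[0,\infty)$ such that
$\Psi_n(r)/r^2$ is non-increasing and, for $\gamma^n$-almost every $\px$,
$J(r)\le\Psi_n(r)$ for all $r>0$.
\end{assumption}

This is \cite[Assumption 1]{RWZ}. Let $F_\infty$ be a finite upper bound for
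$\|G-G_0\|_\infty$ over $G\in\pG$.

\begin{theorem}[{\cite[Theorem 2.6]{RWZ}}]\label{thm:main}
Let $C=5200$. In either noise model, let Assumption \ref{ass} hold and let $\hG$
be any measurable ERM. Suppose that $\delta_n,\td>0$ satisfy
\begin{equation}\label{eq:crit}
 \sqrt n\,\delta_n^2\ge C\sigma\Psi_n(\delta_n),\qquad
 n\td^2\ge CF_\infty^2H(\pG,\|\cdot\|_\infty,\td).
\end{equation}
Then, whenever
$R\ge C\max\{\delta_n,\td,\|G^*-G_0\|_\infty,(\sigma+F_\infty)/\sqrt n\}$,
\[
 \PP\big(\|\hG-G_0\|\ge R\big)\le
 2\exp\Big(-\frac{nR^2}{C^2(\sigma^2+F_\infty^2)}\Big).
\]
\end{theorem}

\begin{corollary}[{\cite[Corollary 2.7]{RWZ}}]\label{cor:mse}
In the setting of Theorem \ref{thm:main}, with a universal constant $C'$,
\[
 \E\|\hG-G_0\|^2\le8\|G^*-G_0\|^2
 +C'\Big(\delta_n^2+\td^2+\frac{\sigma^2+F_\infty^2}{n}\Big).
\]
If the same $\Psi_n$ serves for every $G^*\in\pG$, one may take the infimum
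over $G^*$.
\end{corollary}

Both statements are proved in Appendix \ref{app:main}. The fixed-design
inequality \cite[Theorem 2.5(ii)]{RWZ} follows along the way, see Remark
\ref{rem:fixed}.

\section{Application to Darcy Flow}\label{sec:darcy}

\subsection{Setup}

Let $d\ge2$ and $\X=\Y=L^2(\T^d)$. Enumerate the real tensor-product Fourier
basis as $\xi_1=1,\xi_2,\dots$, in such a way that the weights
$w_j=\max\{1,|\mathbf j|\}$ are non-decreasing. Here
$\mathbf j\in\mathbb N_0^d$ is the multi-index of $\xi_j$. Then
$w_j\simeq j^{1/d}$, and we use the norms
$\|v\|_{H^s}^2=\sum_jw_j^{2s}\langle v,\xi_j\rangle^2$.

Fix $f\in C^\infty(\T^d)$, $s>3d/2+1$ and $a_{\min},R_0>0$. Let $\gamma$ be
supported in
\[
 \mathcal A=\{a\in H^s(\T^d):a\ge a_{\min},\ \|a\|_{H^s}\le R_0\}.
\]
For $a\in\mathcal A$, let $G_0(a)$ be the mean-zero weak solution of
$-\nabla\cdot(a\nabla u)=f$. As in \cite[Section 4.2]{RWZ}, $f$ is read modulo
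constants, so test functions have mean zero. Set $G_0=0$ outside $\mathcal A$.

The scaled encoder and the decoder are
\[
 \mathcal E(a)=\big(w_j^s\langle a,\xi_j\rangle/R_0\big)_{j\ge1},\qquad
 \mathcal D(c)=\sum_jc_j\xi_j .
\]
Note that $\mathcal E(\mathcal A)\subseteq[-1,1]^{\mathbb N}$. The FrameNet
class $\pG_{\rm FN}(L,P,S,M,B)$ of \cite{RWZ} consists of the maps
$\mathcal D\circ g\circ\mathcal E$, where $g$ is a ReLU network with at most
$L$ hidden layers, with all layers of width at most $P$, with at most $S$
nonzero parameters, each of modulus at most $M$, and with $|g|\le B$ on the
cube of inputs with entries in $[-1,1]$. Inputs are truncated, and outputs are
extended by zeros.

\subsection{Sample Complexity}

Here and in Appendix \ref{app:darcy}, implicit constants depend only on
$d,s,f,a_{\min},R_0$ and $\sigma$.

\begin{theorem}\label{thm:darcy}
Let $m$ be the largest integer strictly below $s-d/2$. For every $n$ there is a
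FrameNet class with $L\lesssim\log^2(en)$,
$P,S\lesssim n^{d/(m+d)}\log^2(en)$ and $M,B\lesssim1$ for which, in either
noise model, measurable ERMs exist and all of them satisfy
\[
 \E\|\hG-G_0\|^2\lesssim n^{-\frac m{m+d}}\log^6(en).
\]
\end{theorem}

Since $d\ge2$, we have $m\ge s-d/2-1\ge s+1-3d/2$, and therefore
\[
 \frac m{m+d}\ge\frac{2s+2-3d}{2s+2-d}.
\]
The right-hand side is the exponent of \cite[Theorem 1.1]{RWZ}, which allows an
additional factor $n^\tau$ for any $\tau>0$. That theorem thus follows, with a
strictly larger exponent when $d\ge3$. Its statement leaves the class
parameters free; our depth is of order $\log^2n$, whereas the classes in
\cite[Section 3]{RWZ} have depth of order $\log n$.

\section{Conclusions}

The concentration theorem of \cite{RWZ} follows from one ordered net at each
resolution and one further net in the uniform norm. The ordering accounts for
all of the localization. Lemmas \ref{lem:net} and \ref{lem:noise} use only a
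compact pseudometric space and a separable process with sub-Gaussian
increments, so they are also available for other minimum contrast estimators
over non-convex classes.

\begin{thebibliography}{99}\small
\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional
Analysis}, 3rd ed., Springer, 2006.
\bibitem{BBM} A. Barron, L. Birg\'e and P. Massart, Risk bounds for model
selection via penalization, \emph{Probab. Theory Related Fields} 113 (1999).
\bibitem{BFN} S. Brugiapaglia, N.~R. Franco and N.~H. Nelsen, A short tour of
operator learning theory: Convergence rates, statistical limits, and open
questions, arXiv:2603.00819.
\bibitem{CSW} N. Chandramoorthy, D. Sanz-Alonso and N. Waniorek, From spectral
methods to sample complexity bounds for Fourier neural operators,
arXiv:2607.00320.
\bibitem{Dirksen} S. Dirksen, Tail bounds via generic chaining,
\emph{Electron. J. Probab.} 20 (2015).
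\bibitem{Dudley} R.~M. Dudley, The sizes of compact subsets of Hilbert space
and continuity of Gaussian processes, \emph{J. Funct. Anal.} 1 (1967).
\bibitem{EPGB} D. Elbr\"achter, D. Perekrestenko, P. Grohs and H. B\"olcskei,
Deep neural network approximation theory, \emph{IEEE Trans. Inform. Theory} 67
(2021).
\bibitem{vdG} S. van de Geer, \emph{Empirical Processes in M-Estimation},
Cambridge University Press, 2000.
\bibitem{GT} D. Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, Springer, 2001.
\bibitem{HSZ} L. Herrmann, C. Schwab and J. Zech, Neural and spectral operator
surrogates: unified construction and expression rate bounds, arXiv:2207.04950.
\bibitem{HWZ} L.~D. Hoang, S. Wang and J. Zech, Minimax operator learning for
holomorphic maps between Hilbert spaces, arXiv:2610.07295.
\bibitem{KLM} N. Kovachki, S. Lanthaler and S. Mishra, On universal
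approximation and error bounds for Fourier neural operators, \emph{J. Mach.
Learn. Res.} 22 (2021).
\bibitem{KPRS} G. Kutyniok, P. Petersen, M. Raslan and R. Schneider, A
theoretical analysis of deep neural networks and parametric PDEs,
arXiv:1904.00377.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan, Learning with square loss:
Localization through offset Rademacher complexity, arXiv:1502.06134.
\bibitem{MS} C. Marcati and C. Schwab, Expression rates of neural operators for
linear elliptic PDEs in polytopes, arXiv:2409.17552.
\bibitem{Mendelson} S. Mendelson, Learning without concentration,
arXiv:1401.0304.
\bibitem{RWZ} N. Reinhardt, S. Wang and J. Zech, Statistical learning theory
for neural operators, arXiv:2412.17582. Numbering refers to the version of
December 2024.
\bibitem{SH} J. Schmidt-Hieber, Nonparametric regression using deep neural
networks with ReLU activation function, \emph{Ann. Statist.} 48 (2020).
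\bibitem{Talagrand} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic
Processes}, Springer, 2014.
\bibitem{Wainwright} M.~J. Wainwright, \emph{High-Dimensional Statistics},
Cambridge University Press, 2019.
\bibitem{Xu} Y. Xu, Pointwise complexity for Gaussian fields: Upper envelopes,
algorithmic lower bounds, and separation, arXiv:2606.07931.
\end{thebibliography}

\appendix

\section{Auxiliary Probabilistic Lemmas}\label{app:aux}

In the first three lemmas the design $\px$ is fixed, and $\pG$ is compact for
$\|\cdot\|_n$.

\begin{lemma}[Increments]\label{lem:tail}
Let $\rho>0$ and $u\ge0$. If $\|G-G'\|_n\le\rho$, then
\[
 \PP^\px\big(Z(G)-Z(G')>4\rho\sqrt u\big)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Let $X=\langle\eps_i,v\rangle$. We claim that $\E e^X\le e^{4\|v\|_\Y^2}$. This
is clear for white noise. For sub-Gaussian noise, integrating the tail gives
$\E X^{2k}\le2^{k+1}k!\,\|v\|_\Y^{2k}$. Since $e^X\le1+X+2(\cosh X-1)$ and
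$(2k)!\ge2^k(k!)^2$,
\[
 \E e^X\le1+4\sum_{k\ge1}\frac{\|v\|_\Y^{2k}}{k!}\le e^{4\|v\|_\Y^2}.
\]
By independence, $\E^\px e^{\theta(Z(G)-Z(G'))}\le e^{4\theta^2\rho^2}$. Apply
Markov's inequality with $\theta=\sqrt u/(2\rho)$.
\end{proof}

\begin{lemma}[Ordered nets]\label{lem:net}
For every $\rho>0$ there are a finite list $g_1=G^*,g_2,\dots$ in $\pG$ and a
map $\pi$ from $\pG$ to this list with the following properties.
\begin{enumerate}
\item[(i)] For all $G\in\pG$, $\|G-\pi G\|_n<\rho$ and
$\|\pi G-G^*\|_n\le\|G-G^*\|_n$.
\item[(ii)] If $i\ge2$ and $g_i\in\pG_n^*(r)$, then $\rho\le r$ and
$\log i\le H(\pG_n^*(r),\|\cdot\|_n,\rho/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $g_1,\dots,g_{i-1}$, consider the compact set of points at distance at
least $\rho$ from all of them. If it is empty, stop. Otherwise let $g_i$ be a
point of this set closest to $G^*$. The list is $\rho$-separated, hence finite,
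and $\|g_i-G^*\|_n$ is non-decreasing in $i$.

Let $\pi G$ be the first $g_i$ with $\|G-g_i\|_n<\rho$. Either $i=1$, or $G$
was a candidate when $g_i$ was chosen. This gives (i). In (ii), all of
$g_1,\dots,g_i$ lie in $\pG_n^*(r)$, and an open ball of radius $\rho/2$
contains at most one of them. Also $\rho\le\|g_i-g_1\|_n\le r$.
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
Let $\lambda,\eta>0$ satisfy $\lambda\eta\ge1$, and suppose that
$J(r)\le\lambda r^2$ for all $r\ge\eta$. With $\PP^\px$-probability at least
$1-e^{-\lambda^2\eta^2}$,
\begin{equation}\label{eq:noise}
 Z(G)\le104\,\lambda\max\{\|G-G^*\|_n,\eta\}^2\qquad\text{for all }G\in\pG.
\end{equation}
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$, let $(g_{k,i})_i$ and $\pi_k$ be given by Lemma
\ref{lem:net} with $\rho_k=2^k\eta$. Consider the inequalities
\begin{equation}\label{eq:links}
 Z(g_{k,i})-Z(\pi_{k+1}g_{k,i})\le8\rho_k\sqrt{\lambda^2\eta^2+|k|+4\log i},
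 \qquad k\in\mathbb Z,\ i\ge2.
\end{equation}
By Lemma \ref{lem:tail}, the probability that at least one of them fails is at
most
\[
 e^{-\lambda^2\eta^2}\sum_{k\in\mathbb Z}e^{-|k|}\sum_{i\ge2}i^{-4}
 \le e^{-\lambda^2\eta^2}.
\]
Assume that they all hold.

Let $g$ belong to the list of level $l$, and put
$r=\max\{\|g-G^*\|_n,\eta\}$. Apply $\pi_{l+1},\pi_{l+2},\dots$ successively to
$g$ until $G^*$ is reached. By (i), all points visited lie in $\pG_n^*(r)$. By
(ii), a point other than $G^*$ can occur only at a level $k$ with $\rho_k\le r$,
and its position $i$ satisfies
$\log i\le H_k:=H(\pG_n^*(r),\|\cdot\|_n,\rho_k/2)$. Summing \eqref{eq:links}
along the path and using $Z(G^*)=0$, we get
\[
 Z(g)\le8\sum_{k:\,\rho_k\le r}\rho_k
 \big(\lambda\eta+\sqrt{|k|}+2\sqrt{H_k}\big).
\]
Over this range of $k$,
\[
 \sum\rho_k\le2r,\qquad
 \sum\rho_k\sqrt{|k|}\le2\eta+\frac{2r^2}{3\eta}\le3\lambda r^2,\qquad
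 \sum\rho_k\sqrt{H_k}\le4J(r).
\]
The second estimate uses $\sum_{j\ge1}j2^{-j}=2$ for negative $k$, and
$\sqrt k\le2^{k-1}=\rho_k/(2\eta)$ for positive $k$. The third compares each
term with the entropy integral over $[\rho_k/4,\rho_k/2]$. Hence
$Z(g)\le8(2+3+8)\lambda r^2$, which is \eqref{eq:noise} for all net points.

For each fixed $G$, Lemma \ref{lem:tail} with $u=|k|$ and the Borel--Cantelli
lemma show that $Z(\pi_kG)\to Z(G)$ almost surely as $k\to-\infty$. The
right-hand side of \eqref{eq:noise} is continuous in $G$. Outside a null set,
\eqref{eq:noise} therefore extends to the countable set $\pG_\circ$, and then
to $\pG$ by separability.
\end{proof}

\begin{lemma}[Design]\label{lem:design}
Let $\td$ satisfy \eqref{eq:crit} and let $t\ge0$. With probability at least
$1-e^{-t}$ over $\px\sim\gamma^n$,
\[
 \|G-G_0\|\le\sqrt2\,\|G-G_0\|_n+3\td+F_\infty\sqrt{2t/n}
 \qquad\text{for all }G\in\pG.
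\]
\end{lemma}

\begin{proof}
We may assume $F_\infty>0$. Fix $F=G-G_0$ with $G\in\pG$. Since
$e^{-u}\le1-u/2$ on $[0,1]$,
\[
 \E\exp\Big(-\frac{n\|F\|_n^2}{F_\infty^2}\Big)
 \le\Big(1-\frac{\|F\|^2}{2F_\infty^2}\Big)^n
 \le\exp\Big(-\frac{n\|F\|^2}{2F_\infty^2}\Big).
\]
Put $H=H(\pG,\|\cdot\|_\infty,\td)$. By Markov's inequality,
\[
 \|F\|^2\le2\|F\|_n^2+2F_\infty^2(H+t)/n
\]
fails with probability at most $e^{-H-t}$. With probability at least $1-e^{-t}$
it thus holds at all $e^H$ centers of a minimal $\td$-cover of $\pG$. Take
square roots and use $F_\infty^2H/n\le\td^2/C$. Replacing an arbitrary $G$ by
its center changes both norms by at most $\td$, and
$1+\sqrt2+\sqrt{2/C}\le3$.
\end{proof}

\section{Proofs of Section \ref{sec:reg}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\lambda=\sqrt n/(C\sigma)$ and let $\eta\ge\max\{\delta_n,1/\lambda\}$.
For almost every $\px$, the class $\pG$ is compact for $\|\cdot\|_n$, and
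\[
 J(r)\le\Psi_n(r)\le r^2\,\Psi_n(\delta_n)/\delta_n^2\le\lambda r^2
 \qquad\text{for }r\ge\eta.
\]
Write $\Delta=\|\hG-G_0\|_n$ and $b=\|G^*-G_0\|_n$. We have
$I_n(\hG)\le I_n(G^*)$ and $208/C=1/25$. So \eqref{eq:basic} and Lemma
\ref{lem:noise} give, with $\PP^\px$-probability at least
$1-e^{-\lambda^2\eta^2}$,
\begin{equation}\label{eq:quad}
 \Delta^2\le b^2+\tfrac1{25}\max\{\Delta+b,\eta\}^2.
\end{equation}
This implies $\Delta\le b+(\Delta+b+\eta)/5$. Rearranging and integrating over
$\px$, we obtain
\begin{equation}\label{eq:emp}
 \PP\big(\Delta>\tfrac32b+\tfrac14\eta\big)\le e^{-\lambda^2\eta^2}.
\end{equation}
This event does not involve the nets, so they need not be chosen measurably in
$\px$.

Now take $\eta=R$ and $t=nR^2/(C^2(\sigma^2+F_\infty^2))$, so that
$t\le\lambda^2R^2$. Each of $b$, $\td$ and $F_\infty\sqrt{t/n}$ is at most
$R/C$. By \eqref{eq:emp} and Lemma \ref{lem:design}, with probability at least
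$1-2e^{-t}$,
\[
 \|\hG-G_0\|\le\sqrt2\big(\tfrac32b+\tfrac14R\big)+3\td+F_\infty\sqrt{2t/n}
 \le\Big(\frac{\sqrt2}4+\frac7C\Big)R<R.
\]
This proves the theorem. \qed

\begin{remark}\label{rem:fixed}
For a fixed design, \eqref{eq:quad} uses only compactness for $\|\cdot\|_n$ and
the bound on $J$. Take $\eta=R\ge\max\{\delta_n,C\sigma/\sqrt n,\sqrt2\,b\}$.
If $\Delta\ge R$, then \eqref{eq:quad} would give
$\Delta^2\le(\frac12+\frac4{25})\Delta^2$, which is impossible. Hence
$\PP^\px(\Delta\ge R)\le\exp(-nR^2/(C\sigma)^2)$. This yields
\cite[Theorem 2.5(ii)]{RWZ} with $C_{\rm Ch}=C/4$.
\end{remark}

\subsection{Proof of Corollary \ref{cor:mse}}

Put $v=C(\sigma+F_\infty)/\sqrt n$ and
\[
 V=\Big(\|\hG-G_0\|-\tfrac3{\sqrt2}\,b-\delta_n-3\td\Big)_+ .
\]
For $t\ge1$, combine Lemma \ref{lem:design} with \eqref{eq:emp} for
$\eta=\delta_n+\sqrt t/\lambda$. This gives $\PP(V^2>v^2t)\le2e^{-t}$, so
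$\E V^2\le2v^2$. Since $(y+z)^2\le\frac{16}9y^2+\frac{16}7z^2$,
\[
 \|\hG-G_0\|^2\le8b^2+\tfrac{16}7\big(\delta_n+3\td+V\big)^2.
\]
Take expectations and use $\E b^2=\|G^*-G_0\|^2$. \qed

\section{Proofs of Section \ref{sec:darcy}}\label{app:darcy}

Besides the Sobolev embedding and C\'ea's lemma, we use three published facts.
\begin{enumerate}
\item[(F1)] Let $m\ge2$, $a\in C^m(\T^d)$ and $a\ge a_{\min}$. A weak solution
of $-\nabla\cdot(a\nabla u)=f$ satisfies
$\|u\|_{H^{m+1}}\le c\,(\|u\|_{H^1}+\|f\|_{H^{m-1}})$, where $c$ depends only
on $d$, $m$, $a_{\min}$ and a bound for $\|a\|_{C^m}$. This is
\cite[Theorem 8.10]{GT}, applied to the periodic extension.
\item[(F2)] For $D\ge1$ and $\epsilon\in(0,1/2)$ there is a ReLU network
$\tilde\times$ of width at most $5$, depth $O(\log(D/\epsilon))$ and parameters
in $[-1,1]$ such that $|\tilde\times(y,z)-yz|\le\epsilon$ on $[-D,D]^2$
\cite[Proposition III.3]{EPGB}.
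\item[(F3)] A real function that is measurable in the data and continuous in a
parameter from a nonempty compact metric space admits a measurable minimizer
\cite[Theorem 18.19]{AB}.
\end{enumerate}

\begin{lemma}[Approximation]\label{lem:approx}
For every integer $p\ge2$ there is $G^*\in\pG_{\rm FN}(L,P,S,M,B)$, with
$L\lesssim\log^2p$, $P\lesssim p^2$, $S\lesssim p^2\log^2p$ and
$1\le M,B\lesssim1$, such that
\[
 \sup_{a\in\mathcal A}\|G^*(a)-G_0(a)\|_{L^2}\lesssim p^{-m/d}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: discretization.}
The set $\mathcal A$ is bounded in $C^m$, and $m\ge d+1$. By the energy
estimate and (F1), $u=G_0(a)$ is bounded in $H^{m+1}$ uniformly over
$\mathcal A$. In particular
$|\langle u,\xi_j\rangle|\le\beta_j:=c_0w_j^{-m-1}$ for a constant $c_0\ge1$,
and $B:=(\sum_j\beta_j^2)^{1/2}$ is finite.

For $2\le i,j\le p$ put
\[
 \phi_j=\frac{\xi_j}{\|\nabla\xi_j\|_{L^2}},\qquad
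 A_{ij}=\int a\,\nabla\phi_i\cdot\nabla\phi_j,\qquad h_i=\int f\phi_i .
\]
Let $a_{\max}>a_{\min}$ bound all $a\in\mathcal A$. The gradients
$\nabla\phi_j$ are orthonormal, so the symmetric matrix $A$ has spectrum in
$[a_{\min},a_{\max}]$. Since $\|\nabla\xi_j\|_{L^2}\ge1$, the vector
$c=A^{-1}h$ satisfies $|c|\le\|f\|_{L^2}/a_{\min}$. C\'ea's lemma gives
\begin{equation}\label{eq:cea}
 \Big\|u-\sum_{j=2}^pc_j\phi_j\Big\|_{H^1}
 \lesssim w_p^{-m}\|u\|_{H^{m+1}}\lesssim p^{-m/d}.
\end{equation}

\textbf{Step 2: iteration.}
The matrix $T=I-A/a_{\max}$ has norm at most $q=1-a_{\min}/a_{\max}<1$, and
$c=Tc+h/a_{\max}$. Take $\tilde\times$ from (F2) with $\epsilon=p^{-m/d-2}$ and
$D=2\|f\|_{L^2}/a_{\min}+1/(1-q)$. Define
\[
 c^0=0,\qquad
 c_i^{l+1}=\sum_{j=2}^p\tilde\times(T_{ij},c_j^l)+h_i/a_{\max}.
\]
If $|c^l|\le D$, this step differs from the exact one by at most
$p^{3/2}\epsilon\le p^{-m/d}$ in the Euclidean norm. By induction,
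\[
 |c^l-c|\le q^l|c|+\frac{p^{-m/d}}{1-q}\qquad\text{and}\qquad|c^l|\le D.
\]
Stop after $l\simeq\log p$ steps, when $q^l\le p^{-m/d}$. Let the first output
be $0$, and for $2\le j\le p$ let the $j$th output be
$c_j^l/\|\nabla\xi_j\|_{L^2}$, clipped to $[-\beta_j,\beta_j]$. Clipping does
not increase the error in any Fourier coefficient, so \eqref{eq:cea} gives the
claimed accuracy. It also bounds the Euclidean norm of the output by $B$ for
every input.

\textbf{Step 3: network size.}
By the product-to-sum formulas, $\nabla\phi_i\cdot\nabla\phi_j$ is a linear
combination, with bounded coefficients, of at most $d2^d$ functions $\xi_k$
with $k\lesssim p$. Thus $T_{ij}$ is an affine function, with bounded
coefficients, of $O(1)$ of the first $O(p)$ entries of $\mathcal E(a)$. The
identity $z=z_+-(-z)_+$ carries the $T_{ij}$ through the layers. We also insert
it between consecutive blocks, so that their weights are not multiplied
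together. Each of the $O(\log p)$ iterations has depth $O(\log p)$, width
$O(p^2)$ and $O(p^2\log p)$ nonzero parameters, all bounded. Clipping is the
single layer $z\mapsto(z+\beta_j)_+-(z-\beta_j)_+-\beta_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:darcy}]
Let $\pG$ be the class of Lemma \ref{lem:approx}. That lemma also shows that
$G_0$ is a uniform limit of continuous maps on the closed set $\mathcal A$, so
$G_0$ is measurable. We may take $F_\infty=2B$.

We bound the entropy by the usual parameter count, cf.\ \cite[Lemma 5]{SH}. Pad
all layers with zeros to width $P$, which leaves at most $W=(L+1)P(P+1)$
parameters. Put $\Lambda=M(P+1)$. On the input cube, the entries of layer $k$
are bounded by $\Lambda^k$. If the parameters of two networks of equal depth
differ by at most $\theta$, induction shows that these entries differ by at
most $k\Lambda^k\theta$. The corresponding operators are then within $K\theta$
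in $\|\cdot\|_\infty$, where $K=\sqrt P(L+1)\Lambda^{L+1}$.

For each depth, the admissible parameters form a closed and bounded set, so
$\pG$ is compact. All outputs lie in the span of $\xi_1,\dots,\xi_P$. Hence
$I_n$ is continuous in the parameters, and (F3) provides a measurable ERM.

Sort the networks by depth and by the positions of their nonzero parameters,
and cut $[-M,M]$ into intervals of length less than $\rho/K$. This covers $\pG$
by at most $(L+1)(W+1)^S(1+2MK/\rho)^S$ sets of $\|\cdot\|_\infty$-diameter
less than $\rho$. Consequently every subset of $\pG$ has $\rho$-entropy at most
\[
 Q\log(e+1/\rho),\qquad\text{where }1\le Q\lesssim p^2\log^5p,
\]
for $\|\cdot\|_\infty$ and, almost surely, for $\|\cdot\|_n$. For $0<u\le1$ we
have $\log(e+1/(ur))\le\log(e+1/r)+\log(1/u)$. Substituting $\rho=ur$ in $J(r)$
therefore shows that Assumption \ref{ass} holds with
\[
 \Psi_n(r)=2r\sqrt{Q\log(e+1/r)}.
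\]
Condition \eqref{eq:crit} holds for $\delta_n^2=\td^2=c_1Q\log(en)/n$ with a
sufficiently large constant $c_1$. Corollary \ref{cor:mse} and Lemma
\ref{lem:approx} now give
\[
 \E\|\hG-G_0\|^2\lesssim p^{-2m/d}+\frac{p^2\log^5p\,\log(en)}n .
\]
Choose $p=1+\lceil n^{d/(2m+2d)}\rceil$.
\end{proof}

\end{document}
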